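# Random generation of linear extensions in almost linear amortized time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the cost of drawing many uniformly random linear extensions of one partial order. Bubley and Dyer brought the cost of a sample down to $O(n^3\log n)$. The best general bound is now $O(n^2\log n)$, even for orders with only $O(n)$ cover relations. We show that, for every fixed $\varepsilon>0$ and after polynomial-time preprocessing, an order with $m$ cover relations can be sampled in expected time $O(n^\varepsilon(n+m)\log^2(T/\delta))$ per sample, in the unit-cost real-number model. Here $T$ is the number of samples, each sample is exactly uniform, and jointly they are within variation distance $\delta$ of being independent.

The main step is structural. We show that the covariance matrix of every order polytope is dominated by $BB^{\mathsf T}$ for a very sparse matrix $B$ that, on average, nearly preserves the standard deviations of the constraints.

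## 1. Introduction

Let $P$ be a partial order on $\{1,\dots,n\}$, and let $\Omega$ be the set of its *linear extensions*, the total orders that contain $P$. Write $m$ for the number of cover relations of $P$, that is, the number of edges in its Hasse diagram.

Computing $|\Omega|$ is #P-complete [5]. Quantities such as average ranks, or the probability that one element precedes another, are therefore estimated from a large number of random members of $\Omega$. The relevant cost is then that of each further sample. For listing all of $\Omega$, the analogous amortized cost was settled by Pruesse and Ruskey [25].

Polynomial-time sampling follows from the volume algorithm of Dyer, Frieze and Kannan [10]. Karzanov and Khachiyan [18] proved that adjacent transpositions mix rapidly. Bubley and Dyer [6] obtained mixing time $O(n^3\log n)$ for a weighted version of that chain. Wilson [31] obtained the same order for the original chain, and Huber [16] for an exact sampler. Bubley and Dyer also considered the cost of samples after the first. They found it to be of order $n^3$ for their chains, and concluded that real progress would need different ones.

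Recently Wang [30] proved that the random-to-random shuffle of Ayyer, Schilling and Thiéry [2] mixes in $O(n\log n)$ steps. This gives $O(n^2\log n)$ operations per sample, once the order relation has been tabulated. We know of no better published bound for general orders, even with amortization and even when $m=O(n)$.

Here we show that the amortized cost is almost linear in the size of the Hasse diagram. We use the real-number model, in which arithmetic operations, comparisons, square roots, and uniform or Gaussian variates have unit cost.

**Theorem 1.** *There is an absolute constant $c$ such that, for each fixed $\varepsilon>0$, there is an algorithm in this model with the following properties. Given $P$, an integer $T\ge1$ and $0<\delta\le\frac12$, it outputs $T$ linear extensions of $P$. Each is exactly uniform, and their joint law is within variation distance $\delta$ of the uniform law on $\Omega^T$. The expected running time is*
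$$O\big(n^{c}\log(1/\delta)+T\,n^{\varepsilon}(n+m)\log^2(T/\delta)\big).$$

The first term is for preprocessing, so the theorem does not speed up the generation of a single sample. For small $\varepsilon$, the cost per sample improves on [30] by a power of $n$ whenever $m\le n^{2-\Omega(1)}$. When $m=O(n)$, it is almost the cost of writing the sample down.

The sampler is a billiard walk [13] in the order polytope, with velocities chosen through a sparse matrix adapted to $P$. Most of the work lies in proving that such a matrix exists. It plays the part of a combinatorial preconditioner for a graph Laplacian [27], although here there is no given Laplacian to precondition. We obtain random Laplacians from noisy observations of a random point of the polytope. The underlying link between correlations and random Laplacians goes back to Brascamp and Lieb [4] and to Helffer and Sjöstrand [15].

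## 2. Notation and preliminaries

Throughout, $\varepsilon<1$ and the exponents derived from it are fixed, and $n$ is sufficiently large. Bounded $n$ is covered by [16]. The letter $L$ denotes a quantity bounded by a power of $\log n$, and may change between occurrences. We write $\preceq$ for the semidefinite order, $G$ for an independent standard Gaussian vector, $W_2$ for the quadratic Wasserstein distance, and $\mathcal I$ for mutual information. A random vector is *isotropic* if it has mean zero and covariance $I$.

The *order polytope* $\mathcal O$ consists of the $x\in[0,1]^n$ with $x_a\le x_b$ whenever $a<b$ in $P$. Let $X$ be uniform on $\mathcal O$. Sorting its coordinates gives a uniform linear extension, and the sorted values are, independently, the order statistics of $n$ uniform variables [28]. So $X$ can be generated exactly in expected polynomial time by [16]. The order statistics have inverse covariance $(n+1)(n+2)\operatorname{tridiag}(-1,2,-1)$, and hence
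$$\frac{1}{24n^2}I\preceq \operatorname{Cov}X\preceq nI. \tag{1}$$

Put $V=\{0,\dots,n\}$ and $X_0=0$. Then
$$\sigma(a,b)=\sqrt{\operatorname{Var}(X_a-X_b)}$$
is a metric on $V$, with non-zero values in $[1/(5n),1]$.

There are at most $m+2n$ facets of $\mathcal O$. A facet $e$ has a *slack* $\ell_e(x)$, which is $x_a-x_b$, $x_a$ or $1-x_a$. We call $a,b$ the *ends* of $e$, taking $b=0$ in the last two cases, and put $\sigma_e=\sigma(a,b)$. The variable $\ell_e(X)$ is log-concave with variance $\sigma_e^2$, so its density is at most $1/\sigma_e$.

Let $B$ be a matrix of rank $n$ with rows $B_1,\dots,B_n$. Put $B_0=0$, and put $B_e=B_a-B_b$ for a facet $e$ with ends $a,b$. One step of the Markov chain $\mathcal M_B$ from $x\in\mathcal O$ is as follows.

1. Choose a standard Gaussian vector $v$, indexed by the columns of $B$, and choose $\tau$ uniformly from $[0,\sqrt{27/8}]$.
2. For time $\tau$, move $x$ with velocity $Bv$. Whenever $x$ meets a facet $e$, reflect $v$ in the hyperplane orthogonal to $B_e$.

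In the coordinates $z=(BB^{\mathsf T})^{-1/2}x$, this is the ordinary billiard with a standard Gaussian velocity. Almost every trajectory has finitely many collisions, all transversal and interior to facets. The flow preserves the product of the uniform and Gaussian laws [8, Chapter 6]. Thus $\mathcal M_B$ preserves the uniform law for every $B$.

We want $B$ large enough for rapid mixing, small enough to keep collisions infrequent, and sparse enough to make them cheap. Section 3 shows that these demands can be met together.

**Theorem 2.** *For fixed $\varepsilon>0$, large $n$ and every $P$, there is a matrix $B$ such that*

1. $\operatorname{Cov}X\preceq BB^{\mathsf T}$;
2. *each row of $B$ has at most $n^\varepsilon$ non-zero entries;*
3. $\sum_e\|B_e\|_1/\sigma_e\le n^\varepsilon(n+m)$.

*It can be found with probability at least $1-\zeta$ in expected time $n^{O(1)}\log(1/\zeta)$, for $0<\zeta\le\frac12$. Even on failure, the matrix returned has rank $n$, satisfies property 2, and has entries bounded by $n^{O(1)}$.*

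For mixing we use the following result of Mitra, Srinivasan, Wang and Wibisono. It is [22, Theorem 2] for one iteration with uniform integration time.

**Lemma 1** (Hamiltonian flow). *Let $\nu\propto e^{-f}$ be a probability density on $\mathbb R^d$, where $f$ is convex and $C^2$ with Lipschitz gradient. Let $\rho$ have a positive density, finite second moment, and $\mathrm{KL}(\rho\|\nu)<\infty$. Start $\ddot z=-\nabla f(z)$ from $\rho$ with an independent standard Gaussian velocity. Let $\rho'$ be the law of $z$ at a time uniform on $[0,\sqrt{27/8}]$. Then*
$$\mathrm{KL}(\rho'\|\nu)\le\tfrac89\,\mathrm{KL}(\rho\|\nu)+\tfrac8{81}\,W_2^2(\rho,\nu).\tag{2}$$

We also need two general facts about log-concave measures, which are proved in Appendix A.

**Lemma 2.** *Let $Y$ have density $e^{-f}$ on $\mathbb R^d$, where $d\le n+1$ and $f$ is convex and $C^2$. Put $\Sigma=\operatorname{Cov}Y$ and*
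$$\Gamma=\big(\Sigma^{-1}+\nabla^2f(Y)\big)^{-1}.$$
*Let $\Phi$ be a fixed $q\times d$ matrix with $\Phi\Sigma\Phi^{\mathsf T}\succeq I$. For $n^{-80}\le u\le1$, the expected number of eigenvalues of $\Phi\Gamma\Phi^{\mathsf T}$ below $u$ is at most $Lqu^{1/4}$. In particular, the case $q=1$ gives $\mathbf E\Gamma\succeq\Sigma/L$.*

**Lemma 3.** *Let $Y$ have the uniform law $\mu$ on a convex body in $\mathbb R^d$, with $\operatorname{Cov}Y\preceq I$. Let $U$ be any random variable defined jointly with $Y$. For every integer $\Theta\ge\max(d,2)$,*
$$\mathbf E\,W_2^2\big(\operatorname{law}(Y\mid U),\mu\big)=O\big(\mathcal I(U;Y)\log^2\Theta+\Theta^{-7}\big).$$

## 3. The factorization

Call $B$ a *factor* of a random vector $Z$ if $\operatorname{Cov}Z\preceq BB^{\mathsf T}$. Then $AB$ is a factor of $AZ$ for any matrix $A$. If $B^1,\dots,B^p$ are factors of $Z^1,\dots,Z^p$, then $\sqrt p\,[B^1|\cdots|B^p]$ is a factor of their sum. In particular, we may split the coordinates of a vector into $p$ groups and factor each group separately. Doing so multiplies the entries by $\sqrt p$ and leaves the number of non-zero entries per row unchanged.

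It is convenient to work with $\xi_a=X_a+g$ for $a\in V$, where $g$ is an independent centred Gaussian of variance $n^4$. This leaves all differences unchanged. Let $C=\operatorname{Cov}\xi$, and let $C_S$ be its principal submatrix on $S\subseteq V$.

### 3.1. Noisy observations

Given $S\subseteq V$ and $s>0$, observe $Y=\xi_S+sG$, and define
$$\Sigma=C_S+s^2I,\qquad K=C_S\Sigma^{-1},\qquad M=s^{-2}\operatorname{Cov}(\xi_S\mid Y),\qquad \bar M=\mathbf EM.$$
The density of $Y$ is smooth and log-concave. Differentiating twice shows that the Hessian of its negative logarithm is $s^{-2}(I-M)$. So $0\preceq M\preceq I$, and the matrix $\Gamma$ of Lemma 2 satisfies
$$s^2\Gamma^{-1}=(I-K)+(I-M),\qquad \Gamma\preceq\Sigma.\tag{3}$$
Comparing the conditional mean of $\xi_S$ with its best linear estimate gives
$$\bar M\preceq K\preceq C_S/s^2.\tag{4}$$

Write $\Gamma(a,b)=\Gamma_{aa}+\Gamma_{bb}-2\Gamma_{ab}$, which is a squared Euclidean distance, and put $p_a=1-\sum_{b\in S}M_{ab}$. Then
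$$w^{\mathsf T}(I-M)w=\sum_{\{a,b\}\subseteq S}M_{ab}(w_a-w_b)^2+\sum_{a\in S}p_aw_a^2.\tag{5}$$
The next lemma says that this is the energy of an electrical network, and gives a form of Foster's bound on its effective resistances.

**Lemma 4.** *We have $0\le M_{ab}\le M_{bb}$ and $p_a\ge0$. Moreover, for every $S'\subseteq S$,*
$$\sum_{\{a,b\}\subseteq S'}M_{ab}\Gamma(a,b)+\sum_{a\in S'}p_a\Gamma_{aa}\le s^2|S'|.\tag{6}$$

**Proof.** Add an index $*$ with $\xi_*=0$. Given $Y$, the density of $\xi$ is a product of log-concave functions of differences $\xi_a-\xi_b$, with $a,b\in V\cup\{*\}$. This remains true if we take the differences from any one index $c$ as coordinates. Such a density is log-supermodular, so the FKG inequality for densities [17] gives
$$\operatorname{Cov}(\xi_a-\xi_c,\ \xi_b-\xi_c\mid Y)\ge0$$
for all indices $a,b,c$. In particular, $\operatorname{Cov}(\xi_a,\xi_b\mid Y)\ge0$ and $\operatorname{Cov}(\xi_a-\xi_b,-\xi_b\mid Y)\ge0$. These are the bounds on $M_{ab}$.

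The constraints on $\xi$ are unchanged by translation along the all-ones vector. Integrating by parts in that direction gives
$$1=n^{-4}\operatorname{Cov}(\xi_a,\xi_0\mid Y)+\sum_{b\in S}M_{ab},$$
and so $p_a\ge0$.

Finally, let $H$ be the matrix of those terms of (5) that involve only $S'$. It has rank at most $|S'|$, and $0\preceq H\preceq I-M\preceq s^2\Gamma^{-1}$. Hence $\operatorname{tr}(H\Gamma)\le s^2|S'|$, which is (6). □

### 3.2. Separated sets

For a general covariance matrix, many variables that are pairwise far apart can lie close to a space of small dimension. We show that this cannot happen for $\xi$.

**Lemma 5.** *Fix $0<\alpha\le1$. Let $n^{-2}\le\Delta\le n^2$, and suppose distinct points of $S$ are at distance at least $\Delta$. Then $S$ can be partitioned into at most $n^\alpha$ sets $S'$, each satisfying $C_{S'}\succeq n^{-\alpha}\Delta^2I$.*

**Proof.** Put $A=n^{\alpha/25}$ and $s=\Delta/A^9$, and define
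$$\Lambda(S)=\log\det(I+C_S/s^2).$$
By (4), $\operatorname{tr}\bar M\le\operatorname{tr}K\le\Lambda(S)$. The main task is to prove that
$$\Lambda(S)\ge|S|/A^3.\tag{7}$$

*Step 1: few large eigenvalues.* Let $k$ be the number of eigenvalues of $C_S$ that are at least $L_0s^2$, where $L_0$ is a sufficiently large power of $\log n$. We claim that
$$\max_aK_{aa}\le A^{-2}\quad\Longrightarrow\quad k\le L\Lambda(S)/A.\tag{8}$$

Apply Lemma 2 to the corresponding $k$ eigenvectors, divided by $s\sqrt{L_0}$, with $u=100/L_0$. It shows that $\Gamma$ has, in expectation, at least $k/2$ eigenvalues of size $100s^2$ or more. Let $w$ be a unit eigenvector for one of them. By (3), both $|K^{1/2}w-w|$ and $|M^{1/2}w-w|$ are at most $1/10$. Thus $|M^{1/2}K^{1/2}w|^2\ge\frac12$. Summing over these eigenvectors gives $\operatorname{tr}(\bar MK)\ge k/4$. By Cauchy–Schwarz,
$$k^2\le16\operatorname{tr}(K^2)\operatorname{tr}(\bar M^2)\le16\Lambda(S)\operatorname{tr}(\bar M^2).\tag{9}$$

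We now bound $\operatorname{tr}(\bar M^2)=\sum_{a,b}\bar M_{ab}^2$. The diagonal contributes at most $A^{-2}\Lambda(S)$. For $a\ne b$, Lemma 2 with $q=1$ gives
$$\mathbf P\big(\Gamma(a,b)<\Delta^2/A^{16}\big)\le L/A^4.$$
Split $\mathbf EM_{ab}$ according to this event, and use Cauchy–Schwarz on the part where it holds. Since $\bar M_{ab}$ is at most both $(\mathbf EM_{ab}^2)^{1/2}$ and $\min(\bar M_{aa},\bar M_{bb})$, we obtain
$$\bar M_{ab}^2\le\frac L{A^2}\,\mathbf EM_{ab}^2+\frac{A^{16}}{\Delta^2}\min(\bar M_{aa},\bar M_{bb})\,\mathbf E\big[M_{ab}\Gamma(a,b)\big].$$
The first terms sum to at most $L\Lambda(S)/A^2$, because $\operatorname{tr}(M^2)\le\operatorname{tr}M$. For the second terms, apply (6) to $S'=\{a:\bar M_{aa}>t\}$ and integrate over $t>0$. Their sum is at most $2A^{16}\Delta^{-2}s^2\operatorname{tr}\bar M\le2\Lambda(S)/A^2$. With (9), this proves (8).

*Step 2: descent.* Suppose $S$ is non-empty and $\Lambda(S)\le\theta|S|$, where $\theta\le1/(2A^2)$. Deleting a point $a$ decreases $\Lambda$ by $-\log(1-K_{aa})\ge K_{aa}$. Repeatedly delete a point with $K_{aa}>A^{-2}$, recomputing $K$ each time. At most half of the points are deleted. The remaining set $S_1$ satisfies the hypothesis of (8), and $\Lambda(S_1)\le2\theta|S_1|$.

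For $S_1$ we have $k\ge1$, since $C_{aa}\ge n^4\ge\Delta^2$. So (8) implies $|S_1|\ge A$.

Split $C_{S_1}=C'+C''$, where $C'$ carries the $k$ large eigenvalues. Then $\operatorname{tr}C''/s^2\le(1+L_0)\Lambda(S_1)$. Let $S_2$ consist of the $\lceil|S_1|/A\rceil$ points with the smallest diagonal entries in $C''$. Since $\|C\|/s^2\le n^{O(1)}$,
$$\Lambda(S_2)\le O(k\log n)+\operatorname{tr}C''_{S_2}/s^2\le L\Lambda(S_1)/A\le L\theta|S_2|.$$

We have found a non-empty set, smaller than $S$ by a factor of at least $A/2$, for which $\theta$ has grown only by a factor $L$. If (7) failed, we could start at $\theta=A^{-3}$ and repeat this any fixed number of times. After $O(1/\alpha)$ repetitions the set would have fewer than one element. This contradiction proves (7).

*Step 3: extracting a subset.* Eigenvalues of $C_S$ below $s^2/(2A^3)$ contribute at most $|S|/(2A^3)$ to $\Lambda(S)$, and each other eigenvalue contributes $O(\log n)$. Hence
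$$C_S\succeq\frac{\Delta^2}{2A^{21}}\,\Pi$$
for an orthogonal projection $\Pi$ of rank $k'\ge|S|/(LA^3)$.

By the restricted invertibility theorem [26], $\Pi$ has a principal submatrix of order $\max(1,\lfloor k'/4\rfloor)$ whose least eigenvalue is at least $k'/(4|S|)$. (For order one, take the largest diagonal entry.) This gives $S'\subseteq S$ with $|S'|\ge|S|/A^4$ and $C_{S'}\succeq\Delta^2A^{-25}I$. Remove $S'$ and repeat. The set is exhausted after $O(A^4\log n)\le n^\alpha$ repetitions. □

### 3.3. Clusters

Fix $\beta\le1/20$ with $1/\beta$ an integer, and put $\gamma=\beta^2$ and $R=n^\gamma$.

A *system of scale* $\rho$ is a family of subsets of $V$, called *clusters*, each of diameter at most $\rho$, at mutual distances at least $R^8\rho$. Each cluster has a distinguished point, its *centre*. Write $c(a)$ for the centre of the cluster containing $a$. The *vector of the system* has coordinates $\xi_a-\xi_{c(a)}$, where $a$ runs over the points of all the clusters.

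**Lemma 6.** *If $n^{-2}\le\rho\le n$, the vector of a system of scale $\rho$ has a factor with at most $R$ non-zero entries per row, each of absolute value at most $R^3\rho$.*

**Proof.** We describe one round of a recursion that shrinks the clusters. Singleton clusters contribute zero and are discarded.

Put $\alpha=\gamma^2/4$ and $s=R^2\rho$. Group the clusters according to their sizes, within a factor of two, and apply Lemma 5 to the centres in each group. This splits the system into at most $Ln^\alpha$ parts, which we factor separately.

Consider one part. It has $q$ clusters, with sizes in an interval $[h,2h)$, and the covariance matrix of its centres is at least $R^{10}s^2I$. Let $S$ be the union of its clusters, and use the notation of Section 3.1.

*Step 1: little of $M$ leaves a cluster.* For $a$ in a cluster $Q$, put $\eta_a=1-\sum_{b\in Q}M_{ab}\ge0$. We claim that
$$\mathbf E\sum_{a\in S}\eta_a\le L|S|/R^2.\tag{10}$$

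Define a $q\times q$ matrix by $J_{QQ'}=\mathbf 1_Q^{\mathsf T}(I-M)\mathbf 1_{Q'}$. Then $0\preceq J\preceq2hI$ and $\operatorname{tr}J=\sum_a\eta_a$. Let $\Gamma^c$ be the submatrix of $\Gamma$ on the centres. By (3), $\Gamma(a,c(a))\le\rho^2+2s^2\le3s^2$, and therefore
$$\Gamma(c(a),c(b))\le3\Gamma(a,b)+18s^2,\qquad \Gamma_{c(a)c(a)}\le2\Gamma_{aa}+6s^2.$$
Now (5) and (6) give
$$\operatorname{tr}(J\Gamma^c)=\sum_{\{a,b\}}M_{ab}\Gamma(c(a),c(b))+\sum_ap_a\Gamma_{c(a)c(a)}\le21s^2|S|.$$

By Lemma 2 with $u=R^{-8}$, the expected number of eigenvalues of $\Gamma^c$ below $R^2s^2$ is at most $Lq/R^2$. Computing $\operatorname{tr}J$ in an eigenbasis of $\Gamma^c$, we find
$$\mathbf E\operatorname{tr}J\le2hLq/R^2+21|S|/R^2.$$
Since $hq\le|S|$, this proves (10).

*Step 2: merging points.* Define a probability vector on the cluster of $a$ by
$$\pi_a(b)=M_{ab}+\eta_a\mathbf 1_{\{b=a\}}.$$
Take independent unit exponential variables $E_b$ for $b\in S$. Let $f(a)$ be the point $b$ that minimizes $E_b/\pi_a(b)$. Given $Y$, the point $f(a)$ has law $\pi_a$, and the minimum is a unit exponential variable.

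This is the familiar coupling by exponential clocks. Given $Y$, the probability that $f(a)=f(a')=b$ is
$$\Big(\sum_{b'}\max\Big\{\frac{\pi_a(b')}{\pi_a(b)},\frac{\pi_{a'}(b')}{\pi_{a'}(b)}\Big\}\Big)^{-1}\ge\frac{\min\{\pi_a(b),\pi_{a'}(b)\}}{\sum_{b'}\max\{\pi_a(b'),\pi_{a'}(b')\}}.$$
Summing over $b$ gives
$$\mathbf P\big(f(a)\ne f(a')\mid Y\big)\le\|\pi_a-\pi_{a'}\|_1.\tag{11}$$

The sets $f(Q)\subseteq Q$ form a new system of scale $\rho$, whose centres we take to be the images of the old centres. Let $N'$ be the total size of its non-singleton clusters. We claim that
$$\mathbf EN'\le L|S|/R.\tag{12}$$

Suppose first that $h\ge R$. Except with probability $2/n$, all the minima are at most $2\log n$. In that case, by Lemma 4, $b\in f(S)$ implies $E_b\le2(M_{bb}+\eta_b)\log n$. The vectors constant on clusters form a space of dimension $q$, and $C_S$ has trace at most $|S|\rho^2$ on its orthogonal complement. So (4) gives
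$$\operatorname{tr}\bar M\le q+|S|\rho^2/s^2\le2|S|/R.$$
Together with (10), this proves (12).

Suppose next that $h<R$. Then $N'$ is at most twice the number of points $a$ with $f(a)\ne f(c(a))$. Let $w$ be the difference of the coordinate vectors of $a$ and $c(a)$. By (11), the conditional probability of this event is at most
$$\eta_a+\eta_{c(a)}+\sqrt{2h}\,|Mw|.$$
Also $\mathbf E|Mw|^2\le w^{\mathsf T}\bar Mw\le R^{-4}$. Each centre occurs fewer than $2R$ times in the sum over $a$, so (10) again proves (12).

*Step 3: recovering the covariance.* Define matrices $F$ and $D$ by $(Fw)_a=w_{f(a)}$ and $D=I-F$. By (5), $\mathbf E[D^{\mathsf T}D\mid Y]\preceq2(I-M)$. Put
$$\Gamma'=(\Sigma^{-1}+s^{-2}D^{\mathsf T}D)^{-1}.$$
Then $\Gamma'\preceq\Sigma$ and $D\Gamma'D^{\mathsf T}\preceq s^2I$. Convexity of matrix inversion and Lemma 2 give
$$\mathbf E\Gamma'\succeq\tfrac12\mathbf E\Gamma\succeq\Sigma/L.$$

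We use the matrix Chernoff bound [29]: if independent $d\times d$ matrices lie between $0$ and $I$, and their sum has mean at least $\kappa I$, then the sum is at least $\frac12\kappa I$ except with probability $de^{-\kappa/8}$. Apply it to $\Sigma^{-1/2}\Gamma'\Sigma^{-1/2}$. For some $t\le L$ independent repetitions of the experiment, with probability at least $1-n^{-5}$,
$$\Sigma\preceq\Gamma'_1+\dots+\Gamma'_t.\tag{13}$$
By (12) and Markov's inequality, with probability $1-o(1)$ all $t$ new systems have $N'\le|S|/\sqrt R$. Fix an outcome with both properties.

Define $H$ by $(Hw)_a=w_a-w_{c(a)}$, so that the vector to be factored is $H\xi_S$. Substituting $H=HD_i+HF_i$ into $H\Gamma'_iH^{\mathsf T}$ and using (13), we obtain
$$\operatorname{Cov}(H\xi_S)\preceq2ts^2HH^{\mathsf T}+2s^2\sum_{i=1}^t(HF_i)(HF_i)^{\mathsf T}+2\sum_{i=1}^t\operatorname{Cov}(HF_i\xi_S).\tag{14}$$
The matrices $H$ and $HF_i$ have at most two non-zero entries per row, all equal to $\pm1$. Each coordinate of $HF_i\xi_S$ is a coordinate of the vector of the $i$th new system.

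Suppose that the new systems have factors with at most $k\ge1$ non-zero entries per row, of size at most $ks$. By (14), our part has such a factor with $5tk$ in place of $k$. Reassembling the parts gives one for the whole system with $Ln^\alpha k$ in place of $k$.

After $2/\gamma$ rounds no non-singleton cluster remains. The final value of $k$ is therefore at most $(Ln^\alpha)^{2/\gamma}\le R$. □

The next lemma removes the separation hypothesis by the standard method of growing balls [1].

**Lemma 7.** *Let $1/(8n)\le r\le3$. Let $(a_i,b_i)$ be at most $n+1$ pairs of points with $\sigma(a_i,b_i)\le r$. Then the vector $(\xi_{a_i}-\xi_{b_i})_i$ has a factor whose rows have at most $n^\beta$ non-zero entries and $\ell_1$ norm at most $n^{10\beta}r$.*

**Proof.** Put $r_j=(5R^8)^jr$, and start with all pairs unmarked. Take an unmarked pair $(a,b)$. Let $n_j$ count the unmarked pairs whose first point lies within $r_j$ of $a$. Since $1\le n_j\le n+1$, there is $j\le1/\beta$ with $n_{j+1}\le n^\beta n_j$.

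*Select* the $n_j$ pairs, make their points into a cluster of *type* $j$, and mark all $n_{j+1}$ pairs. Continue until every pair is marked.

A cluster of type $j$ has diameter at most $4r_j$. Its distance from every later cluster is at least $r_{j+1}-r_j-2r\ge4R^8r_j$. So the clusters of type $j$ form a system of scale $4r_j=O(n^{8\beta}r)$.

This pass selects at least a fraction $n^{-\beta}$ of the pairs. Repeat it on the unselected pairs until none remain. This distributes the pairs among $O(n^\beta\log n)$ systems. Each $\xi_{a_i}-\xi_{b_i}$ is a difference of two coordinates of the vector of its system.

Apply Lemma 6 to each system and combine the factors. Each row has at most $2R\le n^\beta$ non-zero entries, and its $\ell_1$ norm is $O(R^4n^{8\beta}r\sqrt{n^\beta\log n})\le n^{10\beta}r$. □

### 3.4. Proof of Theorem 2

Put $r_j=2^j/(8n)$, and let $j_*=O(\log n)$ be the first index with $r_{j_*}\ge1$. For each $j<j_*$, choose a random ordering of $V$ and a radius uniform on $[r_j/2,r_j]$. Let $\phi_j(a)$ be the first point within that radius of $a$. This construction is due to Calinescu, Karloff and Rabani [7], and it satisfies
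$$\mathbf P\big(\phi_j(a)\ne\phi_j(b)\big)=O(\log n)\,\sigma(a,b)/r_j.$$
The map $\phi_0$ is the identity. Put $\phi_{j_*}\equiv0$. Then
$$X_a=\sum_{j<j_*}Z^j_a,\qquad Z_a^j=\xi_{\phi_j(a)}-\xi_{\phi_{j+1}(a)}.$$

Apply Lemma 7, with $r=3r_j$, to the distinct pairs $(\phi_j(a),\phi_{j+1}(a))$. Give each $a\in V$ the row belonging to its pair. This produces a factor $B^j$ of $Z^j$. Rows $a$ and $b$ are equal unless their pairs differ, so
$$\mathbf E\|B^j_a-B^j_b\|_1\le Ln^{10\beta}\sigma(a,b).$$

Form $\sqrt{j_*}\,[B^0|\cdots|B^{j_*-1}]$ and subtract row $0$ from every row. Since $X_0=0$, the result $B$ is a factor of $X$. It has at most $Ln^\beta$ non-zero entries per row, and
$$\mathbf E\|B_a-B_b\|_1\le Ln^{10\beta}\sigma(a,b)\qquad\text{for all }a,b\in V.$$
Take $\beta\le\varepsilon/12$. By Markov's inequality, properties 1–3 hold with probability $1-o(1)$, with a power of $n$ to spare in the last two.

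It remains to make the construction effective. By (1), $n^{O(1)}\log(1/\zeta)$ exact samples determine $\operatorname{Cov}X$, and hence $C$, within a factor of two in the semidefinite order, except with probability $\zeta/2$. Use this estimate for the metric and for the projection $\Pi$ in Lemma 5. This changes only constants. The proof of restricted invertibility in [26] is a polynomial-time algorithm.

To draw the map $f$ in Lemma 6, first generate $Y$ exactly. Given $Y$, the law of $\xi$ is an explicit Gaussian weight restricted to a polyhedron. Its parameters are polynomially bounded, except with negligible probability. Log-concave sampling [21] therefore estimates every entry of $M$ to within $n^{-10}$ in polynomial time, with failure probability $n^{-10}$.

Now apply (11) to the true and estimated probability vectors. It shows that we can draw $f$ to within variation distance $n^{-6}$. Redraw the $t$ maps, at most $O(\log n)$ times, until the size condition holds. The recursion in Lemma 6 has $O(R)$ nodes and is invoked at most $Ln^\beta$ times. So with probability $1-o(1)$, every draw is faithful and (13) holds throughout.

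One run thus takes polynomial time and succeeds with probability at least $\frac12$. Test properties 1–3 against the estimated covariance, allowing constant factors. Return a matrix that passes, multiplied by two to restore property 1. If $O(\log(1/\zeta))$ runs all fail, return $nI$.

The estimated covariance is almost surely non-singular and is polynomially bounded. Any matrix that passes the tests therefore has rank $n$ and polynomially bounded entries. □

## 4. The chain

We now prove Theorem 1. Put $\Theta=\lceil nT/\delta\rceil$, and let $\lambda$ be a sufficiently large constant multiple of $\log\Theta$. Compute $B$ by Theorem 2, with $\zeta=\delta/n^{c'}$ for a large absolute constant $c'$, and delete its zero columns. Generate an independent, exactly uniform point of $\mathcal O$, and run $\mathcal M_{\lambda B}$ from it. After every block of $O(\log\Theta)$ steps, sort the coordinates and output the resulting linear extension.

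The chain is stationary, so every output is exactly uniform. We bound first the dependence between outputs, and then the cost of a step. For now, suppose that $B$ has properties 1–3.

### 4.1. Loss of information

As in [20], we measure dependence along the chain by mutual information.

Inequality (2) also holds for the billiard in a polytope with uniform law $\mu$, for any $\rho$ with $\mathrm{KL}(\rho\|\mu)<\infty$. To see this, take a convex $C^2$ function $\psi$ with bounded second derivative, zero on $[0,\infty)$ and positive elsewhere. Apply Lemma 1 to
$$f_k=k\sum_e\psi(\ell_e),\qquad\nu_k\propto e^{-f_k},\qquad\rho_k=(1-1/k)\rho+\nu_k/k.$$
As $k\to\infty$, we have $\nu_k\to\mu$ and $\rho_k\to\rho$ in $W_2$, and $\limsup\mathrm{KL}(\rho_k\|\nu_k)\le\mathrm{KL}(\rho\|\mu)$.

Near an interior point of a facet, only one term of $f_k$ acts. It reverses the normal velocity and preserves the tangential velocity, in a time that tends to zero. Hence almost every trajectory converges to the billiard trajectory, and the output laws converge weakly. Lower semicontinuity of relative entropy now gives (2) in the limit.

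Let $x$ be a uniform state of the chain, let $x'$ be the next state, and let $U$ be any function of the history up to $x$. In billiard coordinates, property 1 says that the covariance of $x$ is at most $\lambda^{-2}I$. Apply (2) to the conditional law of $x$ given $U$, take expectations, and use Lemma 3 after rescaling by $\lambda$. By the choice of $\lambda$,
$$\mathcal I(U;x')\le\tfrac9{10}\,\mathcal I(U;x)+\Theta^{-7}.\tag{15}$$

Take $U$ to be the list of outputs so far. Appending an output increases its mutual information with the current state by at most $\log n!$. By (15) and induction, a block of $O(\log\Theta)$ steps reduces this information to at most $11\Theta^{-7}$ before the next output.

By the chain rule, the joint law of the outputs has relative entropy at most $11T\Theta^{-7}\le\delta^2/2$ from the uniform law on $\Omega^T$. Pinsker's inequality bounds the variation distance by $\delta/2$. Failure of the preprocessing adds at most $\zeta$.

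### 4.2. The cost of a step

Put
$$\Psi=\lambda\sum_e\|B_e\|_1/\sigma_e\le\lambda n^\varepsilon(n+m).$$
Represent the position as $x(t)=x(0)+\lambda By(t)$, where $\dot y=v$. Store each $y_j$ as of the last time that $v_j$ changed. By property 2, evaluating a slack or performing a reflection then takes $O(n^\varepsilon)$ operations. Starting and finishing a step take $O(n^{1+\varepsilon})$ operations.

In the stationary billiard, collisions with a facet $e$ at position $x$ and incoming velocity $v$ occur at rate
$$\big(\lambda\nabla\ell_e\cdot Bv\big)_-\ \omega_e(dx)\,\mathbf P(G\in dv),\qquad \omega_e=\lim_{h\downarrow0}\frac1h\,\mathbf P\big(X\in\cdot\,,\ \ell_e(X)\le h\big).\tag{16}$$
The same formula, with the positive part, holds for outgoing velocities. The mass of $\omega_e$ is at most $1/\sigma_e$. So a step has $O(\Psi)$ collisions in expectation.

We must find these collisions without examining every facet each time. Call $v$ *moderate* if $\|v\|_\infty\le5\sqrt{\log n}$. While $v$ is moderate, $\ell_e$ changes at speed at most
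$$u_e=5\lambda\|B_e\|_1\sqrt{\log n}.$$
Put $\eta=n^{-7}$. Keep in a priority queue a time at which each facet is next to be inspected.

1. If an inspection of $e$ finds slack $\ell\ge\eta$, inspect it again after time $\ell/(2u_e)$. It cannot be hit before then.
2. Otherwise, inspect it again after time $\eta/(2u_e)$, and *watch* it meanwhile. That is, enter its hitting time in the queue, and recompute that time after every collision.

While $v$ is not moderate, recompute all hitting times after every collision. When $v$ becomes moderate again, inspect every facet afresh. This procedure simulates the trajectory exactly. There are three costs to bound.

*Inspections.* Over each complete interval between two inspections of $e$, the integral of $3u_e/\max(\ell_e,\eta)$ is at least one. The density bound for $\ell_e(X)$ gives
$$\mathbf E\,\frac1{\max(\ell_e(X),\eta)}\le\frac{1+\log(1/\eta)}{\sigma_e}.$$
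By stationarity, the expected number of inspections, apart from the fresh starts, is at most $O(n+m)+L\Psi$.

*Watched facets.* A watched facet has slack at most $2\eta$. Every slack is a sum of consecutive spacings of the sorted coordinates, including the spacings at $0$ and $1$. For distinct facets $e,e'$ and $h\le2\eta$, the event $\{\ell_e\le h,\ \ell_{e'}\le2\eta\}$ forces one spacing to be at most $h$ and another to be at most $2\eta$. It therefore has probability at most $2n^4h\eta$. By (16), the expected number of recomputations for facets other than the one just hit is $O(n^2\cdot n^4\eta\cdot\Psi)=O(\Psi)$.

*Large velocities.* A Gaussian vector with at most $n^2$ coordinates fails to be moderate with probability at most $n^{-8}$. By (16) and Cauchy–Schwarz, the expected number of collisions immediately before or after which $v$ is not moderate is $O(\Psi/n^4)$. Each of these causes $O(n^2)$ evaluations, including any fresh start, so their total cost is negligible.

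A step therefore costs at most $Ln^\varepsilon(n+m+\Psi)\le L\lambda n^{2\varepsilon}(n+m)$ in expectation. If the preprocessing has failed, the same argument gives cost $\lambda n^{O(1)}$, which is negligible after multiplication by $\zeta$.

There are $O(T\log\Theta)$ steps in all. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof of Theorem 1. □

## 5. Lower bounds and related chains

Writing a linear extension takes $\Omega(n)$ operations. The exponent in Theorem 1 is therefore best possible, up to $\varepsilon$, whenever $m\le n^{1+o(1)}$. This includes orders whose Hasse diagram is planar or has bounded degree, and so standard Young tableaux of arbitrary skew shape. It also includes orders of width $w=n^{o(1)}$, since the upper covers of an element form an antichain and hence $m\le nw$.

Property 3 of Theorem 2 is tight in the same sense. Any factor $B$ of $X$ satisfies $\|B_e\|_1\ge\|B_e\|_2\ge\sigma_e$ for every facet $e$.

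The adaptation of $B$ to the order is essential to the method. Let $P$ consist of two disjoint chains of length $n/2$. The sum of the coordinates of $X$ has variance $n/12$, so a factor of the form $bI$ needs $b^2\ge1/12$. Each of the $n+2$ slacks has density $n/2$ at zero. By (16), a step of $\mathcal M_{bI}$ then has $\Omega(n^2)$ collisions in expectation, although $m<n$.

Adjacent transpositions have worst-case relaxation time of order $n^3$, already for a chain together with one isolated element [6]. The shuffle analysed in [30] needs $O(n\log n)$ steps, but a step may cost $n$ operations. That shuffle remains preferable when few samples are wanted, or when $m$ is of order $n^2$.

## 6. Conclusions

After polynomial preprocessing, and in the real-number model, uniform and nearly independent linear extensions can be generated in time almost linear in the size of the Hasse diagram. The reason is that the covariance of an order polytope always has a sparse factor that respects the fluctuations of its constraints.

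Three questions remain. We do not know whether the first sample can also be obtained in almost linear time, or whether $n^\varepsilon$ can be replaced by a power of $\log n$. We have also not analysed rounding errors, and it would be good to have the same bound in a model with bounded precision.

## Appendix A. Two lemmas on log-concave measures

Both proofs use Eldan's stochastic localization [11]. Let $Y$ be isotropic, log-concave and compactly supported in $\mathbb R^d$. Let $\theta_t$ be the sum of $tY$ and an independent Brownian motion, and put $A_t=\operatorname{Cov}(Y\mid\theta_t)$. We quote the following facts from Bizeul and Klartag [3, Section 2 and inequality (44)].

* Conditioning on $\theta_t$ multiplies the density of $Y$ by a constant times $e^{\theta_t\cdot y-t|y|^2/2}$. In particular, $A_t\preceq I/t$.
* For a Brownian motion $b$, we have $\mathbf E[Y\mid\theta_t]=\int_0^tA_r\,db_r$, and this converges to $Y$.
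* Let $\Theta\ge\max(d,2)$ be an integer, and put $t_0=c_0/\log^2\Theta\le\frac12$ for a small absolute constant $c_0$. With probability at least $1-\Theta^{-20}$,
$$\tfrac12I\preceq A_t\preceq2I\qquad\text{for all }t\le t_0.\tag{17}$$

The last fact is stated in [3] for $\Theta=d$. Appending independent coordinates gives the form above.

We first show that a slightly noisy observation cannot be denoised by much. The proof combines continuity of entropy in $W_2$, as in [24], with its monotonicity in the convex order, as in [32].

**Lemma 8.** *Let $W$ be isotropic and log-concave in $\mathbb R^q$, where $q\le n+1$. For $0<\kappa\le1$,*
$$\mathbf E\operatorname{tr}\operatorname{Cov}(W\mid W+\kappa G)\ge\kappa^2q\,(1-L\sqrt\kappa).$$

**Proof.** Write $\mathsf h$ for differential entropy, and put $\varphi(t)=\mathsf h(W+\sqrt tG)$. By de Bruijn's identity, $\varphi'(t)$ is half the Fisher information of $W+\sqrt tG$. It is therefore non-increasing, and
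$$2t\varphi'(t)=q-t^{-1}\mathbf E\operatorname{tr}\operatorname{Cov}(W\mid W+\sqrt tG).$$
It suffices to prove that $\varphi(2r^2)-\varphi(r^2)\le Lq\sqrt r$ for $r=\kappa/\sqrt2$.

Put $k=\lceil1/r\rceil$ and $S_k=k^{-1/2}\sum_{i=1}^kW^{(i)}$, where the $W^{(i)}$ are independent copies of $W$. The Poincaré constant $C_P$ of $W$ is $O(\log n)$ by [19]. By [9, Theorem 4.1], $S_k$ can be coupled with a standard Gaussian $G'$ so that
$$w^2:=\mathbf E|S_k-G'|^2\le C_Pq/k\le Lqr.$$
Take this pair to be independent of $(W,G)$.

Let $Z=W+rG+rS_k$ have density $e^{-f}$. The Gaussian summand gives $\nabla^2f\preceq r^{-2}I$ and $\mathbf E|\nabla f(Z)|^2\le q/r^2$. Entropy is at most cross-entropy, so
$$\varphi(2r^2)\le\mathbf Ef(W+rG+rG')\le\mathsf h(Z)+w\sqrt q+w^2/2\le\mathsf h(Z)+Lq\sqrt r.$$

Now $W+rS_k$ is $1+r\sqrt k$ times a convex combination of copies of $W$. Put $Z'=(1+r\sqrt k)W+rG$. By Jensen's inequality, $\mathbf E\psi(Z)\le\mathbf E\psi(Z')$ for every convex $\psi$. Taking $\psi$ to be the negative logarithm of the density of $Z'$ gives
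$$\mathsf h(Z)\le\mathsf h(Z')\le q\log(1+r\sqrt k)+\varphi(r^2).$$
Since $r\sqrt k\le\sqrt{2r}$, the result follows. □

**Proof of Lemma 2.** We may condition $Y$ on a large ball, and recover the general case from Fatou's lemma as the radius grows. After a change of coordinates, $Y$ is isotropic. We may also assume $\Phi\Phi^{\mathsf T}=I$, since replacing $\Phi$ by $(\Phi\Phi^{\mathsf T})^{-1/2}\Phi$ only decreases the eigenvalues in question.

Take $\Theta=n+1$ and condition on $\theta_{t_0}$. The event that $A_{t_0}\succeq\frac12I$ fails contributes at most $qn^{-20}\le qu^{1/4}$ to the expected count. Otherwise, put
$$\Phi'=(\Phi A_{t_0}\Phi^{\mathsf T})^{-1/2}\Phi,\qquad W=\Phi'Y,\qquad\kappa^2=2u/t_0.$$
We may assume $\kappa\le1$, since the lemma is trivial otherwise. Conditionally, $W$ is log-concave with covariance $I$.

Condition further on $W+\kappa G$. The negative logarithm of the density of $Y$ then has Hessian
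$$\nabla^2f+t_0I+\kappa^{-2}\Phi'^{\mathsf T}\Phi'\ \succeq\ t_0\Gamma^{-1}+\kappa^{-2}\Phi'^{\mathsf T}\Phi'.$$
The Brascamp–Lieb inequality [4] bounds a covariance matrix by the mean of the inverse Hessian. With Lemma 8 and the matrix inversion identity, it gives
$$\kappa^2q(1-L\sqrt\kappa)\le\mathbf E\Big[\operatorname{tr}\big(t_0(\Phi'\Gamma\Phi'^{\mathsf T})^{-1}+\kappa^{-2}I\big)^{-1}\ \Big|\ \theta_{t_0}\Big].$$

Every eigenvalue contributes at most $\kappa^2$ to this trace. Each eigenvalue of $\Phi\Gamma\Phi^{\mathsf T}$ below $u$ gives one of $\Phi'\Gamma\Phi'^{\mathsf T}$ below $2u$, and that one contributes at most $\kappa^2/2$. The expected number of these is therefore at most $2Lq\sqrt\kappa\le Lqu^{1/4}$. □

**Proof of Lemma 3.** We begin with a bound on conditional means, using the martingale representation as in Eldan and Lehec [12]. If $Y$ is any compactly supported log-concave vector with $\operatorname{Cov}Y\preceq I$, then
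$$\mathbf E\big|\mathbf E[Y\mid U]-\mathbf EY\big|^2\le8\,\mathcal I(U;Y)/t_0+4\Theta^{-19}.\tag{18}$$

It is enough to prove this for isotropic $Y$. Let $\tau$ be the infimum of the times $t\le t_0$ at which $\|A_t\|>2$, or infinity if there are none. Put $\tilde Y=\int_0^\tau A_t\,db_t$. By (17),
$$\mathbf E|Y-\tilde Y|^2=\mathbf E\big[\mathbf 1_{\{\tau<\infty\}}\operatorname{tr}A_\tau\big]\le2\Theta^{-19}.$$
The quadratic variation of the stopped integral is at most $(4t_0+1/t_0)I\preceq(2/t_0)I$. Hence $\mathbf Ee^{w\cdot\tilde Y}\le e^{|w|^2/t_0}$ for every $w$. The variational formula for relative entropy then gives
$$\mathbf E\big|\mathbf E[\tilde Y\mid U]\big|^2\le4\,\mathcal I(U;\tilde Y)/t_0\le4\,\mathcal I(U;Y)/t_0,$$
and (18) follows.

Now let $Y$ be as in the lemma. Again we may assume that it is isotropic, so that its support has diameter at most $2(d+1)$. Put $t_1=t_0/16$. The relation between mutual information and mean-square error [14] gives
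$$\mathcal I(U;\theta_{t_1})=\frac12\int_0^{t_1}\mathbf E\big|\mathbf E[Y\mid U,\theta_t]-\mathbf E[Y\mid\theta_t]\big|^2\,dt.$$
When $A_t\preceq2I$, apply (18) conditionally on $\theta_t$ to $Y/\sqrt2$. Otherwise use the diameter. Since $\mathcal I(U;Y\mid\theta_t)\le\mathcal I(U;Y)$, we obtain
$$\mathcal I(U;\theta_{t_1})\le\tfrac12\,\mathcal I(U;Y)+\Theta^{-18}.\tag{19}$$

We finish with a discrete form of an argument of Otto and Villani [23]. Put $Y_0=Y$. Obtain $Y_{j+1}$ by making a fresh observation $\theta_{t_1}$ of $Y_j$ and resampling from the conditional law given that observation. Every $Y_j$ has law $\mu$. By (19), the numbers $\mathcal I_j=\mathcal I(U;Y_j)$ satisfy
$$\mathcal I_j\le2^{-j}\mathcal I_0+2\Theta^{-18}.$$

The law used for resampling is $t_1$-strongly log-concave, so it satisfies Talagrand's inequality $W_2^2\le(2/t_1)\mathrm{KL}$ [23]. Coupling conditionally on $U$ and the observation therefore gives
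$$\mathbf E\,W_2^2\big(\operatorname{law}(Y_j\mid U),\operatorname{law}(Y_{j+1}\mid U)\big)\le2\,\mathcal I_j/t_1.$$

We may assume $\mathcal I_0\le\Theta^3$, since otherwise the lemma follows from the diameter bound. Pinsker's inequality and that bound then give
$$\mathbf E\,W_2^2\big(\operatorname{law}(Y_\Theta\mid U),\mu\big)=O(\Theta^{-7}).$$
The triangle inequality over $j=0,\dots,\Theta-1$ completes the proof. □
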